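# Testability without a Privileged Language: How an Invariant VC Dimension Measures the Gap between Fitting and Predicting

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniel Steel has identified two obstacles to using VC dimension in Goodman's riddle: its usual justification assumes identically distributed data, and its value depends on how the data are coded. In this essay, I define a dimension that is unchanged by any recoding that preserves what is known after each observation. It applies to any theory that specifies which sets of observations it can jointly accommodate. The main result is that, if the dimension is $d\ge 1$, then on any $n$ occasions fixed in advance a randomized method can expect to predict as many outcomes as the theory accommodates in hindsight, less $O(\sqrt{dn})$. This holds for every data sequence and any number of possible outcomes. For each such theory, the best coefficient of $\sqrt n$ valid on all sets of occasions is of order $\sqrt d$. The VC and Littlestone dimensions are special cases. I also show that, for error-free data with finitely many possible outcomes, every finite-dimensional theory has an infinite set of occasions on which its dimension equals the optimal worst-case number of errors. Finally, a theory of dimension at most two can have infinite VC dimension under every recoding of this kind.

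## 1. Introduction

Emeralds examined so far have been green, and they have also been grue. Goodman (1954) drew the lesson that an instruction to expect more of the same is empty until a vocabulary has been chosen. This lesson threatens the best known vindication of Popper's (1959) preference for testable theories. Statistical learning theory shows that a set of hypotheses with low Vapnik-Chervonenkis (VC) dimension cannot fit the data much better than it predicts them (Vapnik 2000; Harman and Kulkarni 2007; Sterkenburg 2025). But the standard argument supposes that chances stay constant, and chances that are constant in one vocabulary need not be constant in another.

Steel (2009) responded by turning to formal learning theory, which evaluates methods by their retractions (Schulte 1999; Kelly 2004). He showed that VC dimension matches the optimal number of retractions in the problems he calls strongly VC ordered. That left two matters unsettled. First, VC dimension itself changes when the data are recoded, a difficulty he proposed to meet by singling out the right coding. Secondly, his result concerns error-free data, and he closed by asking for a fuller account of the connections among VC dimension, efficiency, and predictive error.

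In this essay, I address both matters without choosing a coding. The idea is to consider the sets of observations that a theory shatters in *every* language. The size of the largest such set determines, up to an absolute constant, how far accommodation can outrun prediction. No uniformity of nature is assumed. Section 2 defines the dimension, section 3 treats error-free data, and section 4 presents the main result. Section 5 shows that the dimension cannot in general be obtained by choosing a good language.

## 2. Goodman's Riddle and Invariant Dimension

Let $\Sigma$ be a set of at least two possible outcomes, and let $\Gamma$ be the set of infinite sequences of outcomes. I call the positions $1,2,\dots$ *occasions* and write $\omega|t$ for the first $t$ outcomes of $\omega$. A *predictor* $f$ assigns an outcome to each finite history. It is *right* at $t$ if $f(\omega|t-1)=\omega_t$, and otherwise *wrong*.

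A theory may be able to accommodate some observations only by writing others off as anomalies. I will assume nothing about how it does so.

> Theory: A theory $\Theta$ specifies, for each data sequence $\omega$, which finite sets of occasions it *covers* in $\omega$. It always covers the empty set, and it covers every subset of a set that it covers.

What a theory covers may depend on the whole sequence, so accommodation with hindsight is allowed. For a finite set $A$ of occasions, $\mathrm{fit}_A(\omega)$ is the size of the largest subset of $A$ covered in $\omega$.

> Invariant Dimension: A finite set $S$ of occasions is *untestable* for $\Theta$ if, for every predictor, there is a data sequence in which $\Theta$ covers $S$ and the predictor is wrong throughout $S$. The *dimension* of $\Theta$ is the supremum of the sizes of its untestable sets.

Testability on $S$ is thus a modest commitment. The theory need only be committed to some particular predictor being right at least once there.

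A *translation* is a bijection $g$ of $\Gamma$ such that, for every $t$, two sequences agree on their first $t$ outcomes exactly when their images do. Passing from green to grue is a translation, and so is recording color switches in place of colors. I will also speak of $g$ as a *language*. The translated theory covers $S$ in $g(\omega)$ just when the original covers $S$ in $\omega$. Predictors translate too, and are right on the same occasions as before. Hence dimension is the same in all languages.

When the outcomes are 0 and 1, say that $\Theta$ *shatters $S$ in $g$* if every pattern on $S$ is displayed by $g(\omega)$ for some $\omega$ in which $S$ is covered. The supremum of the sizes of such sets is the *VC dimension of $\Theta$ in $g$*. Steel takes $S$ to consist of the next few observations, whereas I allow any occasions.

**Proposition 1:** With two outcomes, a finite set of occasions is untestable if and only if it is shattered in every language.

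For suppose that a pattern on $S$ is missing in some language. Predict, at each occasion in $S$, the outcome whose translation is opposite to that pattern. This predictor cannot be wrong throughout $S$ when $S$ is covered. Conversely, suppose that some predictor has this property. Code each outcome as 1 if the predictor is wrong and 0 if it is right. This is a translation, and in it the pattern consisting entirely of 1s is missing. I call it the *error language* of the predictor.

Four examples show the range of the definition.

1. A nonempty set $H\subseteq\Gamma$ of hypotheses can be read *strictly*. It then covers every finite set when $\omega\in H$, and only the empty set otherwise. With two outcomes, the untestable sets are essentially the order-shattered sets of Anstee, Rónyai, and Sali (2002).

2. The same $H$ can be read *tolerantly*. It then covers $S$ when some member of $H$ agrees with the data on $S$. With two outcomes, the dimension is the ordinary VC dimension of $H$. This reading adds content, since it settles what a hypothesis predicts after it has gone wrong.

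3. Let observations alternate between objects and their labels. A class of classification rules covers a set of labeling occasions when one rule gets all those labels right. Here $S$ is untestable just when every learner can be forced into $|S|$ successive errors on examples consistent with a rule. So the dimension is Littlestone's (1988). The rules may have any number of labels and may be undefined on some objects.

4. Modify the third example so that the first observation announces all the objects to come. With two labels, the dimension is the VC dimension of the class, whether its rules are total or partial.

The quantities that govern statistical learning and worst-case error counting are therefore instances of a single dimension.

## 3. Errors and Efficiency

Consider first a problem that is strongly VC ordered by $C_0,\dots,C_k$. Whenever $C_i$ is the lowest class consistent with the data, $C_{i+m}$ shatters exactly the next $m$ observations. Let $H$ consist of the continuations allowed by these classes, read strictly. Its first $k$ occasions are untestable. On the other hand, a predictor that follows the lowest consistent class errs at most $k$ times. So the dimension is $k$.

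Steel's example of language dependence takes pairs of observations as its units, which lowers VC dimension. The present dimension is still $k$. Following the lowest consistent class still gives at most $k$ errors. And Nature can contradict the first half of any predicted pair while moving up at most one class, and then follow that class in the second half.

The following proposition says what survives when the strong ordering is dropped.

**Proposition 2:** Let $H$ be a set of hypotheses whose strict reading has finite dimension $d$.

(a) For any set $A$ of $n$ occasions, some predictor errs at most $\log_2\sum_{i\le d}\binom ni$ times on $A$, whichever member of $H$ is true.

(b) If $\Sigma$ is finite, every infinite set of occasions has an infinite subset $B$ on which the optimal worst-case number of errors equals the size of the largest untestable subset of $B$.

The proofs of this and the remaining propositions are in the appendix. Part (a) adapts a known argument that halves the number of shattered sets (Alon, Hanneke, Holzman, and Moran 2021; Hanneke, Raman, Shaeiri, and Subedi 2024). Part (b) uses Ramsey's theorem, much as model theorists use it to bound alternations along indiscernible sequences. It shows that the equality Steel found reappears within every finite-dimensional problem with finitely many outcomes.

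## 4. Generalizing the Result

Now let the theory be arbitrary, and do not suppose that it covers all the data. Fix a set $A$ of $n\ge1$ occasions. A *record* is a history up to the last occasion in $A$. The fit of a record is the greatest fit of a sequence that extends it.

Given a probability distribution on records, let $\pi_t$ be the conditional probability of the likeliest outcome at $t$, given the earlier outcomes. Then
$$\Pi=\sum_{t\in A}\pi_t$$
measures how predictable the record is for someone who knows the true chances. Like fit and dimension, it is the same in every language.

**Proposition 3:** There is an absolute constant $C$ with the following property. For every theory of finite dimension $d$, every set $A$ of $n$ occasions, every discrete probability distribution on records, and every $u\ge1$,
$$\mathrm{fit}_A\le \Pi+C\sqrt{n(d+u)}$$
with probability at least $1-e^{-u}$.

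A testable theory is therefore unlikely to fit well unless the data really were predictable. The observations may be dependent, and their chances may change at every step. We do not have to decide whether it is the chance of green or the chance of grue that stays fixed.

The predictability can also be exploited without knowing the chances. A *forecaster* assigns to each history a discrete probability distribution $q$ over outcomes and guesses accordingly. Its expected number of correct guesses on $A$ is
$$\mathrm{hits}_A(\omega)=\sum_{t\in A}q(\omega_t\mid\omega|t-1).$$

**Proposition 4:** There is an absolute constant $C'$ such that the following hold.

(a) Let $\Theta_1,\Theta_2,\dots$ be theories of finite dimensions $d_1,d_2,\dots$, and let $B$ be any set of occasions. There is one forecaster such that, for every data sequence $\omega$, every $i$, and every finite $n\le|B|$,
$$\mathrm{hits}_A(\omega)\ \ge\ \mathrm{fit}^{\,i}_A(\omega)-C'\sqrt{n\,(d_i+\ln(i+1))}.$$
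Here $A$ consists of the first $n$ occasions of $B$, and $\mathrm{fit}^{\,i}$ is the fit of $\Theta_i$.

(b) If $S$ is untestable for a theory, then every forecaster has $\mathrm{hits}_S\le\mathrm{fit}_S-|S|/2$ on some data sequence.

Part (a) is a form of Ockham's razor. Discount the fit of each theory by a penalty for its dimension and its place on the list. Whatever happens, a single forecaster achieves the best discounted fit as its expected predictive success.

For a single theory, the penalty is of exactly the right order. Let $c(\Theta)$ be the infimum of the numbers $c$ such that, for each finite $A$, some forecaster guarantees $\mathrm{hits}_A\ge\mathrm{fit}_A-c\sqrt{|A|}$.

**Corollary:** If $\Theta$ has finite dimension $d\ge1$, then
$$\tfrac12\sqrt d\ \le\ c(\Theta)\ \le\ 2C'\sqrt d.$$
If its dimension is infinite, there are arbitrarily large sets of occasions on which every forecaster can fall short of the theory's fit by half their number.

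For the upper bound, take every $\Theta_i$ to be $\Theta$. The rest follows from (b). The dependence on $n$ cannot be improved in general either. Divide $n$ occasions into $d$ equal blocks, and read tolerantly the hypotheses that assign one color to each block. On fair coin tosses, expected fit exceeds $n/2$ by an amount of order $\sqrt{dn}$, while every forecaster expects $n/2$ hits.

Several special cases have a history. For total two-label rules on objects given in advance, the order $\sqrt{dn}$ follows from Dudley's (1978) work. For total two-label rules on objects revealed one at a time, Ben-David, Pál, and Shalev-Shwartz (2009) obtained it up to a logarithm, which Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev (2021) removed. Rakhlin, Sridharan, and Tewari (2015) develop related bounds for dependent data, and Balduzzi (2014) interprets the statistical and sequential theories in terms of falsifiability.

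Beyond total two-label rules, the bounds that I know of contain additional logarithms. These include the bounds for partial rules (Alon, Hanneke, Holzman, and Moran 2021) and for arbitrarily many labels (Hanneke, Moran, Raman, Subedi, and Tewari 2023). They also include the bound for arbitrarily many labels with objects given in advance (Hanneke, Raman, Shaeiri, and Subedi 2024), whose level-constrained Littlestone dimension is the closest relative of the present one. Proposition 4 gives $O(\sqrt{dn})$ in all these settings. In particular, it shows that optimal regret in online classification is $O(\sqrt{dn})$ for Littlestone dimension $d$, regardless of the number of labels.

The difficulty in the general case is that a theory says nothing about the occasions it does not cover. One can construct increasingly accurate predictors for the covered occasions, but they might differ wildly elsewhere, and the usual method of removing logarithms requires them to be close. The proof turns on the following observation. If the theory covers more than $\Pi$ occasions, then a predictor that gets most of them right has already used up nearly all the success that chance allows. It must therefore be wrong on most of the remaining occasions. This forces the successes of the approximating predictors to nearly coincide.

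## 5. Language Invariance

It is natural to suspect that the invariant dimension is merely VC dimension in a well-chosen language. Proposition 1 says that each sufficiently large set of occasions fails to be shattered in some language. The question is whether one language will serve for all of these sets.

**Proposition 5:** There is a countable set $H$ of binary sequences, each containing finitely many 1s, whose strict reading has dimension at most two but has infinite VC dimension in every language. More precisely, for each $m\ge1$ there is a stretch of $2^{m+1}-1$ occasions within which, in every language, $H$ shatters a set of more than $m/17$ occasions.

The logarithmic growth is the fastest possible for a strict binary theory of finite dimension. On any $n$ occasions, the error language of the predictor in proposition 2(a) has VC dimension $O(d\log n)$.

This does not refute Steel's conjecture about maximal orderings, which concerns a narrower class of problems and allows changes in the units of data. It does show that selecting a translation cannot be a general solution to the problem of language dependence. Every speaker finds the VC dimension of $H$ to be infinite, although each can predict any $n$ designated observations with $O(\log n)$ errors.

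## 6. Conclusion

The connection between testability and predictive success requires neither identically distributed data nor a preferred vocabulary. One invariant dimension bounds errors when a theory is exactly right, and fixes the order of its worst-case advantage from hindsight when it is only partly right.

Some limits should be noted. The theories and the division of the data into occasions are taken as given, so nothing here favors green over grue in the absence of a theory. Success is measured by correct guesses. The constants are large, and the forecasters need not be computable.

## Appendix

I use Ramsey's theorem, von Neumann's minimax theorem, Hoeffding's inequality, and elementary properties of entropy. I also use Sauer's (1972) lemma, according to which a family of VC dimension $v$ displays at most $\sum_{i\le v}\binom mi$ patterns on $m$ occasions.

**Definition:** Fix $H\subseteq\Gamma$ and a set $A$ of occasions. For a history $x$ of length $|x|$, let $O(x)$ consist of the finite sets $S\subseteq A$, lying after $|x|$, such that every predictor is wrong throughout $S$ on some member of $H$ extending $x$.

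The family $O(x)$ is closed under subsets, and it is nonempty exactly when some member of $H$ extends $x$. It has two further properties.

(O1) $O(xy)\subseteq O(x)$ for every outcome $y$.

(O2) If $t=|x|+1\in A$, $y\ne y'$, and $S\in O(xy)\cap O(xy')$, then $S\cup\{t\}\in O(x)$.

The first is immediate. The second holds because any prediction at $t$ differs from one of $y,y'$.

**Lemma 1:** Let $\Theta$ have dimension at most $d$, and let $A$ contain $n$ occasions. There is a predictor $p_A$ that errs at most $\log_2\sum_{i\le d}\binom ni$ times on $A$ whenever $A$ is covered.

Proof: Let $H$ be the set of sequences in which $A$ is covered. Every member of $O(x)$ is untestable for $\Theta$, so $|O(x)|\le\sum_{i\le d}\binom ni$. At an occasion in $A$, predict an outcome $y'$ that maximizes $|O(xy')|$. If $y\ne y'$ occurs, (O1) and (O2) give
$$|O(x)|\ge|O(xy)\cup O(xy')|+|O(xy)\cap O(xy')|\ge2|O(xy)|.$$
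Along a member of $H$, the size of $O$ never increases and is never zero. Each error at least halves it. •

### Proof of proposition 2

Part (a) is lemma 1. For (b), let $A$ be the given infinite set and put $b_0=0$. Choose infinite sets $A\supseteq B_0\supseteq B_1\supseteq\cdots$, with $b_i=\min B_{i-1}$ and $b_i\notin B_i$ for $i\ge1$, that satisfy the following condition. For each history $x$ of length $b_i$ and each $r\le d$, either all or none of the $r$-element subsets of $B_i$ belong to $O(x)$. Ramsey's theorem permits this because there are finitely many histories of each length.

For $x$ of length $b_i$, let $r(x)$ be the largest size of a member of $O(x)$ contained in $B_i$, or $-1$ if there is none. Let $B=\{b_1,b_2,\dots\}$, and let $r_0$ be the value of $r$ at the empty history. By the choice of $B_0$, the largest untestable subset of $B$ has size $r_0$. So every predictor can be made to err $r_0$ times on $B$.

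At occasion $b_i$, with history $v$, predict an outcome $y'$ that maximizes $r(vy')$. Let $x$ be the first $b_{i-1}$ outcomes of $v$, and let $y$ be the actual outcome on a member of $H$. By (O1), $0\le r(vy)\le r(x)$. If $y\ne y'$, take any $S\subseteq B_i$ of size $r(vy)$. It belongs to both $O(vy)$ and $O(vy')$. Hence $S\cup\{b_i\}$ is a subset of $B_{i-1}$ belonging to $O(x)$, and $r(vy)<r(x)$. Thus the predictor errs at most $r_0$ times on $B$. •

### Approximating a covered set

The next lemma combines majority voting (Freund 1995) with a minimax argument of the kind used by Impagliazzo (1995) and by Moran and Yehudayoff (2016).

**Lemma 2:** Let $\Theta$ have dimension at most $D$, where $D\ge1$ is an integer. Let $A$ contain $n$ occasions, and let $j\ge1$ be an integer with $b=n2^{-j}\ge512D$. There is a finite list of predictors $(f_i)_{i\in I}$, chosen independently of the data, with the following property. Whenever $T\subseteq A$ is covered in $\omega$, there is a probability distribution on $I$ such that:

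(i) each index has probability at most $e^{300Dj^2}/|I|$, and

(ii) the expected number of occasions in $T$ at which $f_i$ is wrong on $\omega$ is at most $2b$.

Proof: Put $m=64D-1$. For a tuple $z\in A^m$, define a predictor $g_z$ as follows. At $t\in A$, it follows the predictor $p_S$ of lemma 1, where $S$ consists of $t$ and the entries of $z$. Elsewhere it predicts a fixed outcome. Let $I=(A^m)^{6j}$. The predictor indexed by $(z_1,\dots,z_{6j})$ follows the strict majority of $g_{z_1},\dots,g_{z_{6j}}$ when there is one, and otherwise predicts a fixed outcome.

Fix $\omega$ and $T$. If $|T|<b$, the uniform distribution on $I$ suffices. Otherwise, call a distribution $Q$ on $T$ *spread* if each occasion has probability at most $1/b$.

Draw $t_0,\dots,t_m$ independently from a spread $Q$, and let $S$ be the set drawn. Since $S\subseteq T$, it is covered. By lemma 1, $p_S$ errs at most $D\log_2(64e)\le8D$ times on $S$. By symmetry among the $64D$ draws, the probability that $t_0$ occurs only once and $p_S$ is wrong there is at most $1/8$. The probability that $t_0$ occurs more than once is at most $m/b\le1/8$. Therefore
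$$\Pr_{z\sim Q^m,\ t\sim Q}(g_z\text{ is wrong at }t)\le\tfrac14.$$

Let $\Lambda$ be the set of distributions on $A^m$ that give each tuple probability at most $b^{-m}$. It contains $Q^m$ for every spread $Q$. Both $\Lambda$ and the set of spread distributions are compact and convex. The minimax theorem therefore yields one $\rho\in\Lambda$ such that
$$\Pr_{z\sim\rho,\ t\sim Q}(g_z\text{ is wrong at }t)\le\tfrac14\quad\text{for every spread }Q.$$
It follows that fewer than $b$ occasions of $T$ have error probability greater than $1/4$ under $\rho$. For otherwise the uniform distribution on those occasions would be spread.

Now draw $6j$ tuples independently from $\rho$. At each remaining occasion of $T$, Hoeffding's inequality bounds the probability that the vote is wrong by $e^{-6j/8}\le2^{-j}$. The expected number of errors on $T$ is thus at most $b+n2^{-j}=2b$. Finally, each index has probability at most
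$$b^{-6jm}=2^{6j^2m}/|I|\le e^{300Dj^2}/|I|.\quad •$$

**Definition:** Fix a discrete distribution $P$ on records. For a predictor $f$ and a record, let $R(f)$ be the set of occasions in $A$ at which $f$ is right. Its *luck* is
$$L(f)=|R(f)|-\sum_{t\in A}P(f\text{ is right at }t\mid\text{earlier outcomes}).$$
On every record of positive probability, every predictor satisfies
$$|R(f)|\le\Pi+L(f).\tag{1}$$
It is convenient to allow a *null predictor*, which is never right and has zero luck.

**Lemma 3:** Let $(f_i,g_i)_{i\in I}$ be a finite list of pairs of predictors. Draw a record $x$ and an index $i$ so that each pair $(x,i)$ has probability at most $e^KP(x)/|I|$. Then, for $0<\lambda\le1/2$,
$$\mathbb E\,[L(f_i)-L(g_i)]\le\lambda\,\mathbb E\,|R(f_i)\,\triangle\,R(g_i)|+K/\lambda,$$
where $\triangle$ denotes symmetric difference.

Proof: First fix $i$ and work under $P$. Let $X_t$ be the indicator that $f_i$ is right at $t$ minus the indicator that $g_i$ is right at $t$. Let $\bar X_t$ be its conditional expectation given the earlier outcomes. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the conditional expectation of $\exp(\lambda X_t-\lambda^2X_t^2)$ is at most $1+\lambda\bar X_t\le\exp(\lambda\bar X_t)$. Conditioning successively gives $\mathbb E_P\,e^{Z_i}\le1$, where
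$$Z_i=\sum_{t\in A}\big(\lambda(X_t-\bar X_t)-\lambda^2X_t^2\big)=\lambda\,(L(f_i)-L(g_i))-\lambda^2|R(f_i)\triangle R(g_i)|.$$
Under the joint distribution of $(x,i)$, therefore, $\mathbb E\,e^{Z_i}\le e^K$. Jensen's inequality gives $\mathbb E\,Z_i\le K$. Divide by $\lambda$. •

### Proof of proposition 3

The argument sums the differences between successively finer approximations. This is Dudley's chaining, in a randomized form related to those of Audibert and Bousquet (2007) and Alon, Ben-Eliezer, et al. (2021). The step that makes it available for arbitrary theories is (3).

Put $D=d+\lceil u\rceil$ and $s=\sqrt{nD}$. Let $E$ be the event
$$\mathrm{fit}_A>\Pi+10^5s.$$
It suffices to show that $P(E)<e^{-D}$. For $u\le D\le2(d+u)$, so the proposition then holds with $C=2\cdot10^5$.

By way of contradiction, suppose that $P(E)\ge e^{-D}$. Since fit is at most $n$, we have $\sqrt{n/D}>10^5$. Let $J=\lfloor\log_2\sqrt{n/D}\rfloor$ and $b_j=n2^{-j}$. Then
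$$b_j\ge s\ge512D\quad(1\le j\le J),\qquad b_J\le2s.$$

Draw a record from $P$ conditioned on $E$. Choose, as a function of the record, a set $T\subseteq A$ of size $\mathrm{fit}_A$ that is covered in some extension of it. Given the record, draw predictors $f_1,\dots,f_J$ independently, with $f_j$ supplied by lemma 2 at scale $j$. All expectations below refer to this experiment, although $\Pi$ and luck are still defined from $P$. Write $R_j=R(f_j)$ and $G_j=\mathbb E\,L(f_j)$. Lemma 2 gives $\mathbb E\,|T\setminus R_j|\le2b_j$.

Conditioning on $E$ multiplies probabilities by at most $e^D$. So we may apply lemma 3 to $f_j$ and the null predictor, with $K=301Dj^2$ and $\lambda=\sqrt{D/n}$. This yields
$$G_j\le302\,j^2s.\tag{2}$$

On $E$ we have $|T|\ge\Pi$. Hence, by (1),
$$\mathbb E\,|R_j\setminus T|=\mathbb E\,|R_j|-\mathbb E\,|T|+\mathbb E\,|T\setminus R_j|\le G_j+2b_j.$$
Together with (2) and $s\le b_j$, this gives
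$$\mathbb E\,|R_j\,\triangle\,T|\le G_j+4b_j\le306\,j^2b_j.\tag{3}$$
The triangle inequality now shows that, for $2\le j\le J$,
$$\mathbb E\,|R_j\,\triangle\,R_{j-1}|\le1000\,j^2n2^{-j}.$$

Apply lemma 3 to the pair $(f_j,f_{j-1})$, indexed by the product of their two lists. We may take $K=1000Dj^2$. We may also take $\lambda=2^{j/2}\sqrt{D/n}$, since this is at most $(D/n)^{1/4}\le1/2$. The result is
$$G_j-G_{j-1}\le2000\,j^22^{-j/2}s.$$
Since $\sum_{j\ge1}j^22^{-j/2}<49$, summing and using (2) for $G_1$ gives $G_J\le98302\,s$. By (1) once more,
$$\mathbb E\,(|T|-\Pi)\le G_J+\mathbb E\,|T\setminus R_J|\le98306\,s.$$
But $|T|-\Pi>10^5s$ throughout $E$, which is a contradiction. •

### From chances to forecasts

The next lemma is a backward induction of a kind that goes back to Cover (1965).

**Lemma 4:** Let $F$ be a bounded function on records. Suppose that $\mathbb E_PF\le\mathbb E_P\Pi$ for every finitely supported $P$. Then some forecaster has $\mathrm{hits}_A\ge F$ on every record.

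Proof: Put $V=F$ on records. For a shorter history $x$, with $t=|x|+1$, put $V(x)=\sup_yV(xy)$ if $t\notin A$. If $t\in A$, put
$$V(x)=\sup_Y\frac{\sum_{y\in Y}V(xy)-1}{|Y|},$$
where $Y$ ranges over the nonempty finite sets of outcomes. In the latter case, $\sum_{y\in Y}(V(xy)-V(x))\le1$ for every such $Y$. So there is a discrete distribution with $q(y\mid x)\ge V(xy)-V(x)$ for all $y$. Summing along a record gives $\mathrm{hits}_A\ge F-V_0$, where $V_0$ is the value at the empty history.

It remains to show that $V_0\le0$. At each history, choose an outcome or a set $Y$ that comes within $\varepsilon$ of the relevant supremum. In the second case, draw the outcome uniformly from $Y$, so that $\pi_t=1/|Y|$. This defines a finitely supported $P$ with $\mathbb E_P(F-\Pi)\ge V_0-\varepsilon\max A$. Since $\varepsilon$ is arbitrary, $V_0\le0$. •

### Proof of proposition 4

Proof (a): First fix a set $A$ of $n$ occasions, and define a bounded function on records by
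$$M=\sup_i\Big(\mathrm{fit}^{\,i}_A-C\sqrt{n(d_i+2\ln(i+1))}\Big).$$
For $u\ge1$, apply proposition 3 to each $\Theta_i$ with $u+2\ln(i+1)$ in place of $u$. For every finitely supported $P$,
$$P\big(M-\Pi>C\sqrt{nu}\big)\le e^{-u}\sum_{i\ge1}(i+1)^{-2}\le e^{-u}.$$
Integrating gives $\mathbb E_P(M-\Pi)\le2C\sqrt n$. Lemma 4, applied to $F=M-2C\sqrt n$, supplies a forecaster whose shortfall on $A$ relative to each $\Theta_i$ is at most
$$4C\sqrt{n(d_i+\ln(i+1))}.\tag{4}$$

The same bound can be secured simultaneously on all initial parts of $A$. Add infinitely many new outcomes, called stop signs. Let the enlarged $\Theta_i$ cover $S$ when $S$ precedes all stop signs and the original $\Theta_i$ covers $S$ in some sequence that agrees with the data before the first stop sign. A predictor that witnesses testability for the original theory also does so for the enlarged one, so no dimension increases.

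Take a forecaster satisfying (4) for the enlarged theories. After any history of ordinary outcomes, Nature can finish the record with stop signs to which this forecaster assigns arbitrarily small probabilities. That preserves the fit already achieved and adds arbitrarily few hits. So the shortfall must already be at most (4). Transferring all probability from stop signs to an ordinary outcome gives the required forecaster on $\Sigma$.

Finally, divide $B$ into successive blocks of sizes $1,2,4,\dots$, the last possibly incomplete, and use such a forecaster on each block. Since subsets of covered sets are covered, fit on the first $n$ occasions is at most the sum of the fits on their intersections with the blocks. Moreover, $\sum_{2^r\le n}2^{r/2}\le3.5\sqrt n$. So $C'=14C$ suffices. •

Proof (b): Given a forecaster, consider a predictor that always names an outcome of greatest forecast probability. There is a sequence in which $S$ is covered and this predictor is wrong throughout $S$. At each occasion in $S$, the actual outcome then has forecast probability at most $1/2$. •

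### Proof of proposition 5

Reserve disjoint stretches of occasions, one of length $2^{m+1}-1$ for each $m\ge1$. In the $m$th stretch, label the first $2^m$ occasions $a_z$, for $z\in\{0,1\}^m$. Label the rest $t_\tau$, for binary strings $\tau$ of length less than $m$, with shorter strings coming earlier. For $z,\sigma\in\{0,1\}^m$, let $h_{z,\sigma}$ have a 1 at $a_z$, a 1 at $t_{\sigma|i-1}$ whenever $\sigma_i=z_i=1$, and 0 everywhere else. Let $H$ consist of all these sequences, for all $m$.

The first 1 of a member of $H$ identifies $m$ and $z$. If that member also has a 1 at $t_\tau$, then $z$ and $\tau$ determine its entire history before $t_\tau$. Now take any $s_1<s_2<s_3$, and predict 0 at $s_1$ and $s_3$. If both predictions are wrong, the first 1 has appeared by $s_1$. Its position, together with the supposition of a 1 at $s_3$, determines the outcome at $s_2$. Predict that outcome at $s_2$. This predictor cannot be wrong all three times, so the dimension is at most two.

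Next fix a language $g$ and a number $m$. Let $Z$ be uniformly distributed on $\{0,1\}^m$, and write $\mathrm{Ent}$ for entropy in bits. We choose $\sigma_1,\dots,\sigma_m$ successively. Let $Y_i$ be the entry of $g(h_{Z,\sigma})$ at $t_{\sigma|i-1}$. This depends only on $Z$ and $\sigma|i$.

The history before that occasion does not depend on $\sigma_i$, and the untranslated entry there is $\sigma_iZ_i$. So the two choices of $\sigma_i$ make $Y_i$ equal to $W$ or to $W+Z_i$ modulo 2, for some function $W$ of $Z$. These two variables together determine $Z_i$. By subadditivity of conditional entropy, one of the choices gives
$$\mathrm{Ent}(Y_i\mid Y_1,\dots,Y_{i-1})\ge\tfrac12\,\mathrm{Ent}(Z_i\mid Y_1,\dots,Y_{i-1}).$$
Make that choice at each step, and write $Y=(Y_1,\dots,Y_m)$. Then
$$2\,\mathrm{Ent}(Y)\ge\sum_i\mathrm{Ent}(Z_i\mid Y)\ge\mathrm{Ent}(Z\mid Y)=m-\mathrm{Ent}(Y).$$
Thus $g(H)$ displays at least $2^{m/3}$ patterns on these $m$ occasions. If it shattered no more than $m/17$ of them, Sauer's lemma would allow at most $\sum_{i\le m/17}\binom mi\le2^{0.33m}$ patterns, which is too few. •

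## References

Alon, N., O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev (2021). Adversarial Laws of Large Numbers and Optimal Regret in Online Classification. *Proceedings of STOC 2021*.

Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021). A Theory of PAC Learnability of Partial Concept Classes. *Proceedings of FOCS 2021*.

Anstee, R., L. Rónyai, and A. Sali (2002). Shattering News. *Graphs and Combinatorics* **18**: 59-73.

Audibert, J.-Y., and O. Bousquet (2007). Combining PAC-Bayesian and Generic Chaining Bounds. *Journal of Machine Learning Research* **8**: 863-889.

Balduzzi, D. (2014). Falsifiable Implies Learnable. arXiv:1408.6618.

Ben-David, S., D. Pál, and S. Shalev-Shwartz (2009). Agnostic Online Learning. *Proceedings of COLT 2009*.

Cover, T. (1965). Behavior of Sequential Predictors of Binary Sequences. *Transactions of the Fourth Prague Conference on Information Theory*.

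Dudley, R. (1978). Central Limit Theorems for Empirical Measures. *Annals of Probability* **6**: 899-929.

Freund, Y. (1995). Boosting a Weak Learning Algorithm by Majority. *Information and Computation* **121**: 256-285.

Goodman, N. (1954). *Fact, Fiction and Forecast*, Harvard University Press, Cambridge, MA.

Hanneke, S., S. Moran, V. Raman, U. Subedi, and A. Tewari (2023). Multiclass Online Learning and Uniform Convergence. *Proceedings of COLT 2023*.

Hanneke, S., V. Raman, A. Shaeiri, and U. Subedi (2024). Multiclass Transductive Online Learning. *Advances in Neural Information Processing Systems* **37**.

Harman, G., and S. Kulkarni (2007). *Reliable Reasoning: Induction and Statistical Learning Theory*, MIT Press, Cambridge, MA.

Impagliazzo, R. (1995). Hard-Core Distributions for Somewhat Hard Problems. *Proceedings of FOCS 1995*.

Kelly, K. (2004). Justification as Truth-Finding Efficiency: How Ockham's Razor Works. *Minds and Machines* **14**: 485-505.

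Littlestone, N. (1988). Learning Quickly When Irrelevant Attributes Abound. *Machine Learning* **2**: 285-318.

Moran, S., and A. Yehudayoff (2016). Sample Compression Schemes for VC Classes. *Journal of the ACM* **63**(3).

Popper, K. (1959). *The Logic of Scientific Discovery*, Routledge, New York.

Rakhlin, A., K. Sridharan, and A. Tewari (2015). Sequential Complexities and Uniform Martingale Laws of Large Numbers. *Probability Theory and Related Fields* **161**: 111-153.

Sauer, N. (1972). On the Density of Families of Sets. *Journal of Combinatorial Theory A* **13**: 145-147.

Schulte, O. (1999). Means-Ends Epistemology. *British Journal for the Philosophy of Science* **50**: 1-31.

Steel, D. (2009). Testability and Ockham's Razor: How Formal and Statistical Learning Theory Converge in the New Riddle of Induction. *Journal of Philosophical Logic* **38**: 471-489.

Sterkenburg, T. (2025). Statistical Learning Theory and Occam's Razor: The Core Argument. *Minds and Machines* **35**: 3.

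Vapnik, V. (2000). *The Nature of Statistical Learning Theory*, Springer, New York.
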